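\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Dynamic carbon regulation with a bounded reserve\\
An iterated logarithm lower bound for indexed caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the frictionless linear-quadratic carbon market of A\"id and Biagini, the optimal allocation offsets the aggregate emission shock in full, which takes an unbounded reserve of allowances. In suitable units, a static cap costs $\ln(1+\Lambda)$ more, where $\Lambda$ is the normalised compliance penalty. We determine how much of this gap can be closed with a reserve of normalised size $K$, when the cap is an arbitrary function of $n$ linear indices of the exogenous shocks, chosen in advance. We find the least excess cost up to an absolute additive constant, for all $n$, $K$ and $\Lambda$. For fixed $n$ and $K$ it grows like the \emph{$(2n+1)$-fold iterated logarithm} of $\Lambda$. So each index adds exactly two logarithms, and no fixed number of indices keeps the cost bounded. The same rate holds under a ceiling on issuance alone. For a fixed reserve, $\frac12\log^*\Lambda+O(1)$ indices are necessary and sufficient to come within a fixed tolerance of the best unrestricted use of that reserve. We also find the least excess cost, up to a constant depending on $K$, when the aggregate shock is read at $n$ adaptively chosen dates.
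\end{abstract}

\section{Introduction}

The European carbon market started with a supply of allowances fixed in advance. The recession of 2008 left it with a large surplus and a low price, and the Market Stability Reserve (MSR) was created to make supply respond to such events. The designer of any such mechanism must decide how many allowances may be added or removed, and which variables trigger the adjustment. As A\"id, Cannerozzi and Ferrari (2026) \cite{ACF} recall, the European Commission preferred the number of allowances in circulation to exogenous indicators such as output, fuel prices or weather. We show that the two decisions interact. One exogenous index achieves the optimum when the reserve is unlimited, but a finite set of indices has a cost that grows with the compliance penalty when the reserve is bounded.

The study of regulation under uncertainty goes back to Weitzman (1974) \cite{Weitzman} and Roberts and Spence (1976) \cite{RS}. Caps tied to an observable index are analysed in Newell and Pizer (2008) \cite{NP}, and caps tied to the allowance price in Karp and Traeger (2025) \cite{KT}. Murray, Newell and Pizer (2009) \cite{MNP} advocate a reserve of limited size, released at a trigger price. Kollenberg and Taschini (2016) \cite{KoT} study responsive caps in continuous time.

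Our starting point is A\"id and Biagini (2023) \cite{AB}. They prove that the cheapest way to meet a target on expected emissions is to credit firms with the aggregate business-as-usual shock, which makes the price constant. They also show that a static cap costs
\begin{equation}\label{eq:static}
\frac{N\sigma^2}{2\bar\eta}\,\ln(1+\Lambda),\qquad \Lambda:=2\lambda\bar\eta T,
\end{equation}
more than this optimum. Here $N$ is the number of firms, $\sigma$ the volatility of the average shock, $\bar\eta$ the flexibility of abatement, $T$ the horizon and $\lambda$ the terminal penalty. Strict compliance corresponds to $\Lambda\to\infty$. Later work treats net-zero constraints (Biagini (2025) \cite{Biagini}), inflation (A\"id et al. (2025) \cite{AABT}) and a continuum of firms (Bonesini and Lanaro (2026) \cite{BL}). The stationary model in \cite{ACF} derives optimal MSR thresholds, with no inventory constraint on the reserve. We are not aware of earlier lower bounds in this setting in terms of the number of variables on which the cap depends.

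The optimal cap in \cite{AB} is Gaussian, so it exceeds any legal ceiling with positive probability. We require the cap to stay within $K$ standard deviations of the cumulative shock from its mean. We let it be any Borel function of $n$ \emph{indices}, that is, of $n$ Wiener integrals of the shocks with deterministic weights. The regulator chooses both the weights and the function.

Our main result, Theorem~\ref{th:main}, gives the least excess cost $V_n$, in the unit $N\sigma^2/(2\bar\eta)$, up to an absolute additive constant. For fixed $K$ and $\Lambda\to\infty$ it reads
\[
V_0=\ln\Lambda+O(1),\qquad V_1=\ln\ln\ln\Lambda+O(1),\qquad V_2=\ln\ln\ln\ln\ln\Lambda+O(1),
\]
and so on. Formula \eqref{eq:static} is thus the first term of a hierarchy. The upper bound comes from an explicit policy that splits the reserve into tranches. In Theorem~\ref{th:dates} the regulator reads the aggregate shock at $n$ dates, each chosen in the light of earlier readings. The cost is then of the order of the $(2n-1)$-fold logarithm, and we compute all of its unbounded terms.

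The excess cost turns out to be a weighted distance between the volatility of the expected cap and that of the shock. For $\Lambda=\infty$ this is the energy minimised by the F\"ollmer martingale, see F\"ollmer (1985) \cite{Follmer}, Eldan and Mikulincer (2020) \cite{EM} and Backhoff et al. (2026) \cite{BBBL}. Our benchmark with no restriction on the form of the cap, Proposition~\ref{prop:free}, is an application of these known ideas and of the variational formula of Bou\'e and Dupuis (1998) \cite{BD}. The new step is the lower bound for $n$ indices. Among any $n+1$ perturbations of the shock path, some linear combination is invisible to the indices. If the cap tracks late shocks accurately, this forces it to track early shocks more accurately than a bounded variable can. The tranche policy iterates Gaussian tail bounds, a device that also produces towers of exponentials in feedback coding, as in Gallager and Nakibo\u{g}lu (2010) \cite{GN}.

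Sections~\ref{sec:model} and \ref{sec:market} set up the model and its equilibrium. Section~\ref{sec:reg} states the two theorems, and Section~\ref{sec:comp} compares them with known policies. The remaining proofs are in the Appendix.

\section{The model}\label{sec:model}

We use the frictionless model of \cite{AB}. The filtration is the augmented filtration of a standard $d$-dimensional Brownian motion $\widetilde W$ on $[0,T]$. If firm $i\in\{1,\dots,N\}$ abates at rate $\alpha^i$, its total emissions are
\[
E^i=\mu_iT-\int_0^T\alpha^i_t\,dt+\sigma_i\cdot\widetilde W_T,\qquad \sigma_i\in\R^d .
\]
This covers the common and idiosyncratic shocks of \cite{AB}. A bar denotes an average over firms. We write $\bar\sigma=\sigma\ee$, where $\ee$ is a unit vector, and assume $\sigma>0$.

Firm $i$ receives $\mu_iT+A^i$ allowances over the period. As in \cite{AB}, their timing plays no role. The firm takes as given the random variable $A^i$ and a price $P$. It chooses $\alpha^i$ and a net purchase $Q^i$ to minimise
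\[
\E\Big[\int_0^T\Big(h_i\alpha^i_t+\frac{(\alpha^i_t)^2}{2\eta_i}\Big)dt+P_TQ^i+\lambda (X^i)^2\Big],
\qquad X^i:=\mu_iT+A^i+Q^i-E^i,
\]
where $h_i,\eta_i,\lambda>0$. The market is at equilibrium when the optimal purchases sum to zero. The social cost is then the sum of the firms' costs. The regulator's target is $\E[\bar E]=\rho\bar\mu T$ for a given $\rho\in(0,1)$.

\medskip
\noindent{\bf Assumptions.} The variables $A^i$ and $Q^i$ are square integrable and known at time $T$. The rate $\alpha^i$ is progressively measurable and square integrable, and $P$ is a square integrable martingale.

\medskip
In \cite{AB} firms trade at a rate $\beta^i$, and their problem has a solution only when $P$ is a martingale. The expected cost of trading is then $\E[P_TQ^i]$ with $Q^i=\int_0^T\beta^i_t\,dt$. We take $Q^i$ itself as the control, which amounts to allowing a block trade at the compliance date.

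We add one constraint. The regulator holds a reserve of $R>0$ allowances per firm, so that
\begin{equation}\label{eq:reserve}
\big|\bar A-\E[\bar A]\big|\le R\quad\text{a.s.}
\end{equation}

\section{Market equilibrium}\label{sec:market}

We rescale time to $[0,1]$. Let $W_t:=T^{-1/2}\widetilde W_{Tt}$, with filtration $(\F_t)$, and let $B:=\ee\cdot W$ be the normalised aggregate shock. Set
\[
\xi:=\frac{\bar A-\E[\bar A]}{\sigma\sqrt T},\qquad K:=\frac{R}{\sigma\sqrt T},\qquad
\Lambda:=2\lambda\bar\eta T,\qquad \eps:=\frac1\Lambda,\qquad S:=1+\eps .
\]
We call any centred $\xi\in L^2(\F_1)$ a \emph{rule}. The constraint \eqref{eq:reserve} reads $|\xi|\le K$. Each rule has a representation $\xi=\int_0^1\gamma_t\cdot dW_t$, and we define
\begin{equation}\label{eq:J}
J(\xi):=\E\int_0^1\frac{|\gamma_t-\ee|^2}{S-t}\,dt,\qquad
u_t:=\int_0^t\frac{(\gamma_s-\ee)\cdot dW_s}{S-s}.
\end{equation}
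We write $J_{[a,b]}$ for the part of $J$ coming from $t\in[a,b]$. Integration by parts gives
\begin{equation}\label{eq:u}
\xi=B_1+\int_0^1u_t\,dt+\eps u_1,\qquad J(\xi)=\E\Big[\int_0^1u_t^2\,dt+\eps u_1^2\Big].
\end{equation}
Since $\int_0^1u_t\,dt+\eps u_1=\int_0^1(S-t)\,du_t$, the process $u$ is the only square integrable martingale starting at $0$ that satisfies the first identity.

The next proposition restates the equilibrium of \cite{AB} in these units. Let $\bar H:=\frac1N\sum_i\eta_ih_i$ and $P^*:=(\bar H+(1-\rho)\bar\mu)/\bar\eta$.

\begin{Proposition}\label{prop:eq}
Every allocation has a unique equilibrium. The target is met if and only if $\E[\bar A]=T\bar H-(\bar\eta T+\frac1{2\lambda})P^*$. In that case $P_{Tt}=P^*-\frac{\sigma}{\bar\eta\sqrt T}\,u_t$, and the social cost equals
\[
\hat C+\frac{N\sigma^2}{2\bar\eta}\,J(\xi),\qquad
\hat C:=\frac{N}{4\lambda}(1+\Lambda)(P^*)^2-\frac T2\sum_i\eta_ih_i^2 .
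\]
\end{Proposition}

\begin{proof}
The firm's problem is convex. Its first order conditions are $P_T=-2\lambda X^i$ and $\alpha^i=\eta_i(P-h_i)$, and they determine $(\alpha^i,Q^i)$. Averaging over firms, the market clears if and only if
\[
\frac{P_T}{2\lambda}+\bar\eta\int_0^TP_t\,dt=T\bar H+\sigma\sqrt T\,B_1-\bar A .
\]
The expectation of this equation determines $P_0$. Its centred part is the first identity in \eqref{eq:u} for the martingale $\bar\eta\sqrt T(P_0-P_{Tt})/\sigma$, which therefore equals $u$. Next, $\E[\bar E]=T(\bar\mu-\bar\eta P_0+\bar H)$, so the target means $P_0=P^*$. Finally, the social cost is
\[
\E\Big[\frac{N\bar\eta}2\int_0^TP_t^2\,dt+\frac N{4\lambda}P_T^2\Big]-\frac T2\sum_i\eta_ih_i^2,
\]
and the second identity in \eqref{eq:u} gives the formula.
\end{proof}

The regulator therefore minimises $J$. The optimum of \cite{AB} is $\xi=B_1$, with $J=0$. The static cap is $\xi=0$, with $J=\ln(1+\Lambda)$.

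\section{Optimal regulation with a bounded reserve}\label{sec:reg}

\subsection{Main result}

Let $\HH:=L^2([0,1];\R^d)$. An \emph{index} is a Wiener integral $I(w):=\int_0^1w_t\cdot dW_t$ with $w\in\HH$. Examples are the shock of one sector over one year, a moving average, or the output of a linear filter. An \emph{$n$-index rule} is a rule of the form
\[
\xi=\phi\big(I(w_1),\dots,I(w_n)\big),\qquad w_1,\dots,w_n\in\HH,\quad \phi\text{ Borel}.
\]
The only $0$-index rule is the static cap. Define
\[
V_n(K,\Lambda):=\inf\{J(\xi):\ \xi\text{ is an $n$-index rule},\ |\xi|\le K\}.
\]

Let $\Pi_b(x):=\max(-b,\min(b,x))$. Given $b>0$ and dates $0\le t_0\le\dots\le t_n=1$, the \emph{tranche rule} is
\begin{equation}\label{eq:tranche}
\xi=\sum_{i=1}^n\Pi_{2^{-i}b}\big(B_{t_i}-B_{t_{i-1}}\big).
\end{equation}
At date $t_i$ the regulator compensates the shock of the last window, up to the share $2^{-i}$ of the reserve $b$. This is an $n$-index rule, and all of its partial sums lie in $[-b,b]$.

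To have a formula valid for all parameters, we use the modified logarithm
\[
L(x):=x\quad(0\le x\le1),\qquad L(x):=1+\ln x\quad(x\ge1).
\]
It is increasing, concave and subadditive, and $L(x)\le x$. We write $L_j$ and $\ln^{(j)}$ for the $j$-fold iterates of $L$ and $\ln$, with $L_0(x)=x$.

\begin{Theorem}\label{th:main}
Let $n\ge0$, $K>0$, $\Lambda>0$, and set
\[
F_n(K,\Lambda):=\ln\Big(1+\frac{L_{2n}(K^2\Lambda)}{K^2}\Big).
\]
\begin{enumerate}[\upshape (i)]
\item Every $n$-index rule with $|\xi|\le K$ satisfies $J(\xi)\ge F_n(K,\Lambda)-6$.
\item If $K\ge1$, the same bound holds for every $n$-index rule with $\xi\le K$.
\item The static cap or a tranche rule \eqref{eq:tranche} with $b=K$ satisfies $J(\xi)\le F_n(K,\Lambda)+5$.
\end{enumerate}
In particular, $|V_n(K,\Lambda)-F_n(K,\Lambda)|\le6$.
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{Corollary}\label{cor:rates}
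Fix $n\ge1$ and let $\Lambda\to\infty$.
\begin{enumerate}[\upshape (i)]
\item For fixed $K>0$, $V_n(K,\Lambda)=\ln^{(2n+1)}\Lambda+O(1)$. This remains true if the constraint $|\xi|\le K$ is relaxed to $\xi\le K$.
\item If $K$ depends on $\Lambda$, then $V_n(K,\Lambda)$ stays bounded if and only if $\ln^{(2n)}\Lambda=O(K^2)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(i) For fixed $K$ we have $L_{2n}(K^2\Lambda)\sim\ln^{(2n)}\Lambda$. The relaxed infimum lies between $F_n(\max(K,1),\Lambda)-6$ and $V_n(K,\Lambda)$.

(ii) If $K\le1$, concavity gives $K^{-2}L_{2n}(K^2\Lambda)\ge L_{2n}(\Lambda)\to\infty$. If $K\ge1$, then $L(K^2\Lambda)\le L(\Lambda)+K^2$. Subadditivity then gives $L_{2n}(\Lambda)\le L_{2n}(K^2\Lambda)\le L_{2n}(\Lambda)+K^2$.
\end{proof}

Three points deserve mention.
\begin{enumerate}[\upshape (i)]
\item The leading coefficient is $1$ for every fixed reserve. Multiplying the reserve by a constant changes the cost by a bounded amount, whereas one more index changes its order.
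\item A ceiling on issuance is enough to cause the loss. The right to cancel allowances without limit does not change the rate.
\item For large $\Lambda$, the tranche rule in the proof ignores all shocks until a date close to the end. Firms can spread an early shock over the remaining time, as the weight $1/(S-t)$ in \eqref{eq:J} shows. The reserve is worth more against late shocks.
\end{enumerate}

\subsection{Extension to adaptive dates}

The indices above are fixed in advance. A regulator might instead schedule the next review after seeing the result of the last one. An \emph{$n$-date rule} is a rule that is a Borel function of $(B_{\tau_1},\dots,B_{\tau_n})$. Here $0=\tau_0\le\tau_1\le\dots\le\tau_n\le1$, the date $\tau_1$ is deterministic, and $\tau_{k+1}$ is a Borel function of $(B_{\tau_1},\dots,B_{\tau_k})$. Let $\widetilde V_n(K,\Lambda)$ be the infimum of $J$ over the $n$-date rules with $|\xi|\le K$.

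Throughout, $Z$ is a standard normal variable and $\varphi$ is its density. Define $r=r(K)>K$ and $\kappa=\kappa(K)\in(0,1)$ by
\begin{equation}\label{eq:kappa}
K=\int_0^r\big(1-e^{(z^2-r^2)/2}\big)\,dz,\qquad \kappa:=\P(|Z|>r)+2(r-K)\varphi(r).
\end{equation}
The integral increases continuously and strictly from $0$ to $\infty$ with $r$, so $r$ is well defined.

\begin{Theorem}\label{th:dates}
For each $K>0$ there is a constant $C$, depending only on $K$, such that for all $\Lambda\ge1$:
\begin{enumerate}[\upshape (i)]
\item $\big|\widetilde V_1(K,\Lambda)-\kappa L(\Lambda)\big|\le C$;
\item $\big|\widetilde V_n(K,\Lambda)-\kappa L_{2n-1}(\Lambda)-2\kappa L_{2n}(\Lambda)\big|\le C$ for all $n\ge2$.
\end{enumerate}
The upper bounds hold with deterministic dates.
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:dates}.
\end{proof}

Adaptive scheduling therefore saves at most a bounded amount. The rule in the proof uses most of the reserve at the first date and keeps a small part for later tranches. The term $2\kappa L_{2n}(\Lambda)$ is the cost of keeping that part.

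\section{Comparison with existing policies}\label{sec:comp}

\subsection{Price-triggered allowance reserve}

Let $V_\infty(K,\Lambda)$ be the infimum of $J$ over all rules with $|\xi|\le K$.

\begin{Proposition}\label{prop:free}
For all $K,\Lambda>0$,
\[
V_\infty(K,\Lambda)=-2\ln\E\exp\Big(-\frac\Lambda2(|Z|-K)_+^2\Big)\ \le\ -2\ln\P(|Z|\le K).
\]
The infimum is attained by a functional $\xi^*$ of the path of $B$. At the corresponding equilibrium, $\xi^*=K$ on $\{P_T>P^*\}$ and $\xi^*=-K$ on $\{P_T<P^*\}$.
\end{Proposition}

\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

The optimal policy defends the price $P^*$ at the compliance date until the reserve runs out. It is a two-sided form of the allowance reserve of \cite{MNP}, and its excess cost is bounded in $\Lambda$. Theorem~\ref{th:main} does not cover it, because the equilibrium price is a nonlinear functional of the whole shock path. The next result counts the indices needed to match it. Let $\log^*\Lambda$ be the least $j$ such that $\ln^{(j)}\Lambda\le1$.

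\begin{Corollary}\label{cor:logstar}
Fix $K>0$ and $\delta>0$. As $\Lambda\to\infty$, the least $n$ such that $V_n(K,\Lambda)\le V_\infty(K,\Lambda)+\delta$ is $\frac12\log^*\Lambda+O(1)$.
\end{Corollary}

\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\subsection{Truncated tracking and MSR-like policies}

The obvious way to make the optimum of \cite{AB} respect the reserve is to truncate it, taking $\xi=\Pi_K(B_1)$. Then $|\gamma_t-\ee|=\P(|B_1|>K\mid\F_t)$. The second moment of this martingale increases to $\P(|Z|>K)$, so $J\sim\P(|Z|>K)\ln\Lambda$. Truncation thus brings back the logarithmic growth of the static cap. By Theorem~\ref{th:dates}, the best rule based on one reading only lowers the coefficient to $\kappa$.

Under the MSR-like policy of \cite{AB}, the average bank solves a linear equation with deterministic coefficients and additive noise. The resulting cumulative allocation is a constant plus one index. Suppose this quantity is passed through any function that enforces a fixed ceiling and preserves the target. The result is a one-index rule. Its cost is at least $\ln\ln\ln\Lambda-O(1)$, however the mean-reversion speed is tuned. We make no such claim for rules with nonlinear feedback, such as the thresholds of the actual MSR.

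\subsection{Numerical illustration}

The calibration of \cite{AB} has $T=10$, $\lambda=7.5\cdot10^{-7}$ and $\bar\eta=6\cdot10^{8}$, so $\Lambda=9000$. Take $K=1$. The static cap has $J\approx9.11$. The one-index rule $\Pi_1(B_1-B_{3/4})$ compensates only the last quarter of the period. The estimate in the proof of Lemma~\ref{lem:tranche} gives it
\[
J\le\ln4+\P(|Z|>2)\ln(1+\Lambda/4)<1.74 .
\]
The price-triggered reserve has $J<0.77$. At this value of $\Lambda$ the additive constants in Theorem~\ref{th:main} are too large to rank policies. The theorem describes how the cost scales, and it is not a tool for calibration.

\section{Conclusion}

With a bounded reserve, a cap built from $n$ linear indices of the shocks can improve the static loss $\ln\Lambda$ of \cite{AB} to $\ln^{(2n+1)}\Lambda+O(1)$, and no further. A price-triggered reserve of the same size has bounded loss, and about $\frac12\log^*\Lambda$ indices are needed to match it. These results rely on quadratic costs, Brownian shocks and frictionless trading. We do not know the rate when general indices, rather than dates, may be chosen adaptively.

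\appendix

\section{Proofs and computations}

We begin with two lemmas. The first drives the lower bound in Theorem~\ref{th:main}, and the second gives the upper bounds. We write $\|\cdot\|$ for the norm of $\HH$ and $\|\cdot\|_2$ for that of $L^2(\P)$. For a rule with integrand $\gamma$ and for $h\in\HH$, set
\[
\zeta(h):=\int_0^1h_t\cdot(\gamma_t-\ee)\,dt .
\]

\begin{Lemma}\label{lem:key}
Let $\xi=\phi(I(w_1),\dots,I(w_n))$ be a rule with $\xi\le K$. Let $g,h\in\HH$ be supported in $[0,t]$ and $[t,1]$ respectively. Assume that $\int_0^1h_s\cdot\ee\,ds=1$ and that $g-h$ is orthogonal to $w_1,\dots,w_n$. Then
\[
\|\zeta(h)\|_2\ge\exp\big(-1-K^2\|g\|^2\big).
\]
\end{Lemma}

\begin{proof}
The Gaussian variable $\Gamma:=I(g)-I(h)$ is independent of the indices. If $g=0$, then $0=\E[\xi I(h)]=1+\E[\zeta(h)]$ and the claim follows.

Otherwise, set $Z:=I(g)/\|g\|$ and $a:=1+K\|g\|$, and define
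\[
\theta(z):=\int_0^ae^{sz-s^2/2}\,ds .
\]
Direct computation gives
\[
z\theta(z)-\theta'(z)=e^{az-a^2/2}-1,\qquad \E[\theta(Z)]=a,\qquad
\E[\theta(Z)^2]=\sum_{k\ge0}\frac{a^{2k+2}}{k!\,(k+1)^2}\le e^{a^2}.
\]
The variable $\theta(Z)$ is $\F_t$-measurable and $h$ vanishes before $t$. By It\^o's isometry,
\begin{equation}\label{eq:key1}
\E[\xi\,\theta(Z)I(h)]=\E\big[\theta(Z)(1+\zeta(h))\big]\ge a-e^{a^2/2}\|\zeta(h)\|_2 .
\end{equation}

We now bound the same quantity from above. Since $\operatorname{Cov}(Z,\Gamma)=\|g\|$, we can write $Z=Z'+\|g\|\,\Gamma/\operatorname{Var}\Gamma$, where $\Gamma$ is independent of the vector $(Z',I(w_1),\dots,I(w_n))$. Condition on this vector and integrate by parts in $\Gamma$. This gives $\E[\xi\,\theta(Z)\Gamma]=\|g\|\,\E[\xi\,\theta'(Z)]$. All terms are integrable, because $\xi\in L^2$ and $\theta,\theta'$ grow at most exponentially. Using $I(h)=\|g\|Z-\Gamma$, then $\E[\xi]=0$ and $\xi\le K$, we obtain
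\[
\E[\xi\,\theta(Z)I(h)]=\|g\|\,\E\big[\xi\,(e^{aZ-a^2/2}-1)\big]\le K\|g\|=a-1 .
\]
Together with \eqref{eq:key1}, this yields $\|\zeta(h)\|_2\ge e^{-a^2/2}$. Finally, $a^2/2\le1+K^2\|g\|^2$.
\end{proof}

\begin{Lemma}\label{lem:tranche}
Let $t_0\in[0,1)$, $b>0$, $z\ge1$ and $n\ge1$ satisfy
\[
16z\,(S-t_0)\le b^2,\qquad L_{2n}(b^2\Lambda)\le z .
\]
Then there are dates $t_0\le t_1\le\dots\le t_n=1$ for which the rule \eqref{eq:tranche} has $J_{[t_0,1]}\le e^{1-z}$. Its integrand vanishes on $[0,t_0]$.
\end{Lemma}

\begin{proof}
Set $z_0:=z$, $z_i:=\exp(\exp z_{i-1})$ and $s_i:=b^2/(4^{i+2}z_i)$. For $i\ge1$, let $t_i$ be the point of $[t_0,1]$ nearest to $S-s_i$. The first hypothesis says that $S-s_0\le t_0$. The second gives $z_n\ge b^2\Lambda$, so $s_n\le\eps$ and $t_n=1$.

Each nonempty window $(t_{i-1},t_i)$ lies in $[S-s_{i-1},S-s_i]$. Its length is therefore at most $s_{i-1}$, and
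\[
\int_{t_{i-1}}^{t_i}\frac{dt}{S-t}\le\ln\frac{4z_i}{z_{i-1}}\le2e^{z_{i-1}}.
\]
The terms of \eqref{eq:tranche} are centred, and each depends only on the increment over its own window. So $\gamma=0$ before $t_0$, and on the $i$-th window $\gamma_t=\P(|B_{t_i}-B_{t_{i-1}}|<2^{-i}b\mid\F_t)\,\ee$. By Jensen's inequality and the bound $\P(|Z|\ge x)\le e^{-x^2/2}$,
\[
\E|\gamma_t-\ee|^2\le\P\big(|B_{t_i}-B_{t_{i-1}}|\ge2^{-i}b\big)\le\exp\Big(-\frac{4^{-i}b^2}{2s_{i-1}}\Big)=e^{-2z_{i-1}}.
\]
Since $z_i\ge z_{i-1}+2$, we get $J_{[t_0,1]}\le2\sum_{i\ge0}e^{-z_i}\le2e^{-z}/(1-e^{-2})\le e^{1-z}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Set $Y:=K^2\Lambda$ and $y(t):=K^2/(S-t)$. The function $y$ is increasing, with $y(0)\le K^2$, $y(1)=Y$ and $d\ln y=dt/(S-t)$. Note also that $F_n\le\ln(1+\Lambda)$.

\medskip
\noindent{\bf Parts (i) and (ii).} The bound is immediate if $n=0$ or $\Lambda<1$. So let $n\ge1$ and $\Lambda\ge1$, and write $J=J(\xi)$.

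\medskip
\noindent\emph{Step 1: the time at which the rule starts to respond.} Let $m_t:=\E[\gamma_t]$ and $v(t):=\int_0^t|m_s|^2ds$. We have $\E|\gamma_s-\ee|^2\ge1-2|m_s|$, so the Cauchy--Schwarz inequality gives
\[
J_{[0,t]}\ge\ln\frac{y(t)}{y(0)}-2\sqrt{\frac{v(t)}{S-t}} .
\]
If $v(1)<S-1$, then $J\ge\ln(1+\Lambda)-2$ and we are done. Otherwise there is $t_0\in(0,1]$ with $v(t_0)=S-t_0$. Put $y_0:=y(t_0)=K^2/v(t_0)$ and $J^+:=J_{[t_0,1]}$. Then $J\ge\ln(y_0/K^2)-2+J^+$, that is,
\begin{equation}\label{eq:step1}
y_0\,e^{J^+}\le K^2e^{J+2}.
\end{equation}
Moreover $y_0\ge1/2$. In case (i) this holds because $v(t_0)\le\E[\xi^2]\le K^2$. In case (ii) it holds because $K\ge1$ and $S\le2$.

\medskip
\noindent\emph{Step 2: a tower of time scales.} Define
\[
p_0:=2y_0+J^+\ge1,\qquad z_0:=25p_0,\qquad z_i:=\exp\big(e^{z_{i-1}-1}-1\big),\qquad p_i:=z_i/25 .
\]
Then $L_2(z_i)=z_{i-1}$. Since $z_{i-1}\ge25$,
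\begin{equation}\label{eq:growth}
\ln\frac{p_i}{p_{i-1}}=e^{z_{i-1}-1}-1-\ln z_{i-1}\ge e^{z_{i-1}-2}\ge e^{23p_{i-1}} .
\end{equation}
In particular $p_i\ge2p_{i-1}$. We claim that $Y<p_n$.

Suppose instead that $p_n\le Y$. Then there are dates $t_0<t_1<\dots<t_n\le1$ with $y(t_i)=p_i$ for $i\ge1$. Let $D_i:=\ln(y(t_i)/y(t_{i-1}))$. By \eqref{eq:growth} and $y_0\le p_0$, we have $D_i\ge e^{23p_{i-1}}$. Define
\[
f_0(t):=\frac{m_t}{v(t_0)}\mathbf 1_{[0,t_0]}(t),\qquad
f_i(t):=\frac{\ee}{D_i\,(S-t)}\mathbf 1_{(t_{i-1},t_i]}(t)\quad(1\le i\le n).
\]
These functions have disjoint supports. They satisfy $K^2\|f_0\|^2=y_0$ and, for $i\ge1$, $K^2\|f_i\|^2=(y(t_i)-y(t_{i-1}))/D_i^2$. Hence
\begin{equation}\label{eq:norms}
K^2\|f_i\|^2\le p_i\qquad(0\le i\le n).
\end{equation}
By It\^o's isometry, $\E[\xi I(f_0)]=1$. For $i\ge1$ we have $\int f_i\cdot\ee=1$, and so $\E[\xi I(f_i)]=1+\E[\zeta(f_i)]$. The Cauchy--Schwarz inequality for the measure $dt/(S-t)$ gives
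\[
\|\zeta(f_i)\|_2^2\le J^+/D_i\le p_{i-1}e^{-23p_{i-1}}\le e^{-22p_{i-1}} .
\]
Summing, we find
\begin{equation}\label{eq:tail}
\sum_{i=j}^n\|\zeta(f_i)\|_2\le2e^{-11p_{j-1}}\qquad(1\le j\le n).
\end{equation}

\medskip
\noindent\emph{Step 3: a direction that the indices do not see.} There are $n+1$ functions $f_i$ and $n$ indices. So there is a nonzero vector $(c_0,\dots,c_n)$ such that $\sum_ic_if_i$ is orthogonal to $w_1,\dots,w_n$. The Wiener integral of this function is independent of $\xi$, and therefore
\begin{equation}\label{eq:c0}
c_0+\sum_{i=1}^nc_i\big(1+\E[\zeta(f_i)]\big)=0 .
\end{equation}
It follows that $c_1,\dots,c_n$ are not all zero. Consider the tail sums $\sum_{i\ge k}c_i$ for $1\le k\le n$. Let $j$ be the index of one with largest absolute value, and rescale $c$ so that $\sum_{i\ge j}c_i=1$. Then $|c_i|\le2$ for $i\ge1$. By \eqref{eq:c0} and \eqref{eq:tail}, also $|c_0|\le1+4e^{-11}\le2$.

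Apply Lemma~\ref{lem:key} with $t=t_{j-1}$, $h=\sum_{i\ge j}c_if_i$ and $g=-\sum_{i<j}c_if_i$. By \eqref{eq:norms}, $K^2\|g\|^2\le4\sum_{i<j}p_i\le8p_{j-1}$. With \eqref{eq:tail} we obtain
\[
e^{-1-8p_{j-1}}\le\|\zeta(h)\|_2\le4e^{-11p_{j-1}} .
\]
This says that $e^{3p_{j-1}-1}\le4$, which is false because $p_{j-1}\ge1$. The claim is proved.

\medskip
\noindent\emph{Step 4: conclusion.} Since $Y<p_n\le z_n$ and $2y_0\ge1$, inequality \eqref{eq:step1} gives
\[
L_{2n}(Y)\le z_0=25(2y_0+J^+)\le50\,y_0e^{J^+}\le50K^2e^{J+2}.
\]
Hence $e^{F_n}\le(1+50e^2)\,e^J\le e^{J+6}$.

\medskip
\noindent{\bf Part (iii).} If $n=0$ or $Y\le1$, the static cap has cost exactly $F_n$. If $\Lambda<1$, its cost is at most $\ln2$. In the remaining case, let $z:=L_{2n}(Y)\ge1$, and let $t_0$ be the point of $[0,1]$ nearest to $S-K^2/(16z)$. If $t_0=1$, use the static cap. If $t_0<1$, Lemma~\ref{lem:tranche} applies with $b=K$ and gives $J_{[t_0,1]}\le1$.

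In both cases $J_{[0,t_0]}=\ln(S/(S-t_0))$. This vanishes if $t_0=0$. If $t_0>0$, then $S-t_0\ge K^2/(16z)$ and $S\le2$, so $J_{[0,t_0]}\le\ln(32z/K^2)$. Altogether $J\le F_n+\ln32+1\le F_n+5$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:dates}}\label{app:dates}

In this proof $C$ denotes constants that depend only on $K$. Put
\[
\vartheta(z):=\min\big(1,e^{(z^2-r^2)/2}\big),\qquad \Psi(z):=\int_0^z(1-\vartheta(x))\,dx .
\]
By \eqref{eq:kappa}, $\Psi$ is odd and $|\Psi|\le K$. Since $\vartheta\varphi=\varphi(r)$ on $[-r,r]$,
\begin{equation}\label{eq:vartheta}
\E[\vartheta(Z)^2]=\kappa,\qquad \E[\vartheta(Z)]=\kappa+2K\varphi(r),\qquad
z\vartheta(z)-\vartheta'(z)=z\mathbf 1_{\{|z|>r\}}\ \text{ a.e.}
\end{equation}
For $n\ge2$ write $\ell:=L_{2n-2}(\Lambda)\ge1$. The main term in (ii) is then $\kappa L(\ell)+2\kappa L_2(\ell)$.

\medskip
\noindent{\bf Upper bounds.} The rule $\xi=\Psi(B_1)$ has $|\gamma_t-\ee|=\E[\vartheta(B_1)\mid\F_t]$. So $J\le\kappa\ln(1+\Lambda)$, which settles $n=1$.

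For $n\ge2$, let $b:=\min(K,1)/L(\ell)$ and $\tau_1:=\min(1,S-b^2/(16\ell))>0$. Take
\[
\xi=\Big(1-\frac bK\Big)\sqrt{\tau_1}\,\Psi\Big(\frac{B_{\tau_1}}{\sqrt{\tau_1}}\Big)+\xi' .
\]
If $\tau_1=1$, set $\xi'=0$. Otherwise $\xi'$ is the rule of Lemma~\ref{lem:tranche} on $[\tau_1,1]$, with reserve $b$, with $z=\ell$ and with $n-1$ windows. Then $\xi$ uses $n$ deterministic dates, $|\xi|\le K$, and $J_{[\tau_1,1]}\le1$. For $t<\tau_1$, Jensen's inequality gives
\[
\E|\gamma_t-\ee|^2\le\E\Big[\Big(\vartheta(Z)+\frac bK\big(1-\vartheta(Z)\big)\Big)^2\Big]\le\kappa+\frac{3b}K .
\]
Therefore $J\le(\kappa+3b/K)\ln(32\ell/b^2)+1\le\kappa L(\ell)+2\kappa L_2(\ell)+C$.

\medskip
\noindent{\bf Lower bounds.} Fix an $n$-date rule with $|\xi|\le K$, and let $M_t:=\E[\xi\mid\F_t]$. Set
\[
x_k:=\frac1{S-\tau_k}\ \ (k<n),\qquad x_n:=\Lambda,\qquad d_k:=K-|M_{\tau_k}|,
\]
\[
J_k:=\E\Big[\int_{\tau_k}^1\frac{|\gamma_t-\ee|^2}{S-t}\,dt\ \Big|\ \F_{\tau_k}\Big].
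\]
Then $x_k\ge1/2$, the variable $x_{k+1}$ is $\F_{\tau_k}$-measurable, and $\E[J_{k+1}\mid\F_{\tau_k}]\le J_k$.

By the strong Markov property, $M_{\tau_{k+1}}$ is a function of the first $k+1$ readings. Hence, conditionally on $\F_{\tau_k}$ and for $\tau_k<t<\tau_{k+1}$,
\[
M_t=\psi_t(B_t-B_{\tau_k}),\qquad \gamma_t=\psi_t'(B_t-B_{\tau_k})\,\ee ,
\]
where $\psi_t$ is a Gaussian smoothing of a function bounded by $K$. After $\tau_n$ we have $\gamma=0$.

\medskip
\noindent\emph{Step 1: one stage.} Let $g\ge0$ be a $C^1$ function with $\E[g(Z)]=a$. Since $\P(-1\le Z\le0)>1/3$, there is $z_*\in[-1,0]$ with $g(z_*)\le3a$. Thus $\int_{z_*}^{3a+1}(1+g')\ge1$, and the Cauchy--Schwarz inequality gives
\[
\E\big[(1+g'(Z))^2\big]\ge\frac{\varphi(3a+1)}{3a+2}.
\]
Let $s:=t-\tau_k$. If $M_{\tau_k}\ge0$, apply this to $g(z)=(K-\psi_t(\sqrt s\,z))/\sqrt s$. Otherwise apply it to $g(z)=(K+\psi_t(-\sqrt s\,z))/\sqrt s$. In both cases $a=d_k/\sqrt s$. So there is an absolute constant $c>0$ such that
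\[
\E\big[|\gamma_t-\ee|^2\mid\F_{\tau_k}\big]\ge e^{-c(1+d_k^2x_k)}\qquad\text{for }\ \tau_k+\frac1{2x_k}\le t<\tau_{k+1}.
\]
When $k=n-1$, the bound also holds for $t>\tau_n$, where the left side equals $1$. Integrating against $dt/(S-t)$, we get for $0\le k<n$
\begin{equation}\label{eq:stage}
x_{k+1}\le2x_ke^{q_k},\qquad q_k:=(1+J_k)\,e^{c(1+d_k^2x_k)} .
\end{equation}

\medskip
\noindent\emph{Step 2: backward induction.} Choose $\beta\ge1$, depending only on $K$, such that $\beta\ge2(2+c+\ln4\beta)+1+cK^2$. We show that, almost surely,
\begin{equation}\label{eq:ind}
L_{2(n-k)}(\Lambda)\le\beta\big(x_k+\ln(1+J_k)\big)\qquad(0\le k\le n).
\end{equation}
This is clear for $k=n$. Assume it for $k+1$ and take the conditional expectation given $\F_{\tau_k}$. By Jensen's inequality and \eqref{eq:stage},
\[
L_{2(n-k-1)}(\Lambda)\le\beta\big(x_{k+1}+\ln(1+J_k)\big)\le4\beta x_ke^{q_k}.
\]
Now $L_2(4\beta x_ke^{q_k})=L(L(4\beta x_k)+q_k)\le L(4\beta x_k)+L(q_k)$. Applying $L_2$ to the last display thus gives
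\begin{equation}\label{eq:fine}
L_{2(n-k)}(\Lambda)\le2+c+\ln4\beta+\ln x_k+c\,d_k^2x_k+\ln(1+J_k).
\end{equation}
Since $d_k\le K$, $\ln x_k\le x_k$ and $x_k\ge1/2$, this implies \eqref{eq:ind}.

\medskip
\noindent\emph{Step 3: the first stage.} Let $0<t<\tau_1$ and $Z:=B_t/\sqrt t$. Use the inequality $x^2\ge2\vartheta x-\vartheta^2$ with $x=1-\psi_t'(B_t)$ and $\vartheta=\vartheta(Z)$. Gaussian integration by parts and \eqref{eq:vartheta} give
\[
\E|\gamma_t-\ee|^2\ge\kappa+4K\varphi(r)-\frac2{\sqrt t}\,\E\big[M_tZ\mathbf 1_{\{|Z|>r\}}\big].
\]
Let $\delta\in[0,K]$ and $p:=\P(d_1<\delta)$. In the last expectation we may replace $M_t$ by $M_{\tau_1}$, so it is at most $2(K-\delta)\varphi(r)+K\sqrt p$. We integrate against $dt/(S-t)$ and use that $\int_0^1(t^{-1/2}-1)(1-t)^{-1}dt$ is finite. This yields
\begin{equation}\label{eq:first}
J_{[0,\tau_1]}\ge\big(\kappa+4\varphi(r)\delta-2K\sqrt p\big)\ln\frac S{S-\tau_1}-C .
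\end{equation}
For $n=1$, take $\delta=0$, so that $p=0$. After $\tau_1$ we have $|\gamma_t-\ee|^2=1\ge\kappa$. Hence $J\ge\kappa\ln(1+\Lambda)-C$, which proves (i).

\medskip
\noindent\emph{Step 4: the case $n\ge2$.} We may assume that $\ell$ exceeds a large constant depending on $K$, and that $J\le3L(\ell)$. Otherwise there is nothing to prove. The number $x_1$ is deterministic, and \eqref{eq:first} with $\delta=0$ gives $0\le\ln(Sx_1)\le C\ln\ell$.

By Markov's inequality, the event $\{\ln(1+J_1)>\ell/2\}$ has probability at most $(1+J)e^{-\ell/2}$. Outside this event, \eqref{eq:fine} with $k=1$ gives $c\,d_1^2x_1\ge\ell/4$. Choose $\delta:=\sqrt{\ell/(4cx_1)}$. Then $p\le(1+J)e^{-\ell/2}<1$. It follows that $\delta\le K$ and that $\sqrt p\,\ln(Sx_1)\le C$.

Substituting $\ln x_1=\ln\ell-2\ln\delta-\ln4c$ in \eqref{eq:first}, and writing $s:=\delta\ln\ell$, we get
\[
J\ge\kappa\ln\ell-2\kappa\ln\delta+4\varphi(r)\,\delta\ln\ell-C
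=\kappa\ln\ell+2\kappa\ln\ln\ell+\big(4\varphi(r)s-2\kappa\ln s\big)-C .
\]
The bracket is bounded below on $s>0$. So $J\ge\kappa L(\ell)+2\kappa L_2(\ell)-C$. \hfill$\Box$

\subsection{Proofs of Proposition~\ref{prop:free} and Corollary~\ref{cor:logstar}}\label{app:free}

\noindent{\bf Proposition~\ref{prop:free}.} We follow the usual verification argument for the formula of \cite{BD}. Let
\[
G(y):=\frac\Lambda2(|y|-K)_+^2,\qquad U(t,y):=-\ln\E\,e^{-G(y+\sqrt{1-t}\,Z)} .
\]
For $t<1$ the function $U$ is smooth and solves $U_t+\frac12U_{yy}=\frac12U_y^2$. Both $U$ and $U_y$ are continuous up to $t=1$. In the variable $y$, the function $U$ is even, and it is convex because convolution preserves log-concavity. Under the Gaussian law tilted by $e^{-G}$, $U_{yy}$ is the mean of $G''$ minus the variance of $G'$. Thus $0\le U_{yy}\le\Lambda$ and $|U_y|\le\Lambda|y|$.

Let $|\xi|\le K$, let $u$ be as in \eqref{eq:J}, and put $Y_t:=B_t+\int_0^tu_s\,ds$. By \eqref{eq:u}, $\eps u_1^2=\Lambda(\xi-Y_1)^2\ge2G(Y_1)$. It\^o's formula then gives
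\[
J(\xi)\ge\E\Big[\int_0^1u_t^2\,dt+2G(Y_1)\Big]=2U(0,0)+\E\int_0^1\big(u_t+U_y(t,Y_t)\big)^2dt\ge2U(0,0).
\]

Conversely, solve the Lipschitz equation $dY_t=-U_y(t,Y_t)\,dt+dB_t$ with $Y_0=0$, and put $u_t:=-U_y(t,Y_t)$. Then $u_0=0$ and $du_t=-U_{yy}\,dB_t$, so $u$ is a square integrable martingale. Since $u_1=-G'(Y_1)$, the variable $\xi^*:=Y_1+\eps u_1$ equals $\Pi_K(Y_1)$. It is centred, and $u$ is its martingale in \eqref{eq:u}. Both inequalities above are then equalities. Finally, $P_T-P^*$ has the sign of $G'(Y_1)$, which gives the last assertion. \hfill$\Box$

\medskip
\noindent{\bf Corollary~\ref{cor:logstar}.} For fixed $a>0$ and $z>1$, the least $j$ with $L_j(a\Lambda)\le z$ is $\log^*\Lambda+O(1)$. This follows from three facts: $\ln x\le L(x)$; $L(3x)\le3\ln x$ for $x\ge3$; and $L_j(x)\to\min(x,1)$ as $j\to\infty$.

Suppose that $V_n\le V_\infty+\delta$. By Theorem~\ref{th:main} and Proposition~\ref{prop:free}, $L_{2n}(K^2\Lambda)$ is bounded in terms of $K$ and $\delta$. Hence $2n\ge\log^*\Lambda-O(1)$.

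For the converse, fix a small $s\in(0,1)$ and let $\Lambda\ge s^{-2}$. Let $\xi^*$ be the optimal rule for the penalty $s^{-2}$, and put $M:=\E[\xi^*\mid\F_{1-s}]$. Let $M'$ be the conditional expectation of $M$ given the values of $B$ on a finite grid of $[0,1-s]$. By martingale convergence, we can choose the grid, independently of $\Lambda$, so that $\|M-M'\|_2\le s$. Set $\xi':=(1-s^{1/4})M'$.

On $[0,1-s]$ the weight $1/(S-t)$ is at most $1/(1-t)$. This in turn is at most both $1/s$ and $(1+s)/(1+s^2-t)$. The triangle inequality gives
\[
\sqrt{J_{[0,1-s]}(\xi')}\le\sqrt{(1+s)\,V_\infty(K,s^{-2})}+\sqrt s+s^{1/4}\sqrt{\ln(1/s)} .
\]
Now add to $\xi'$ the rule of Lemma~\ref{lem:tranche} with $t_0=1-s$, $b=s^{1/4}K$ and $z=K^2/(32\sqrt s)$. The first hypothesis of the lemma holds because $S-t_0\le2s$, and $z>1$ for small $s$. The second holds with $\frac12\log^*\Lambda+O(1)$ windows. The sum is a rule bounded by $K$, with $\frac12\log^*\Lambda+O(1)$ indices. Its cost is at most $J_{[0,1-s]}(\xi')+e^{1-z}$.

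By Proposition~\ref{prop:free}, $V_\infty(K,\cdot)$ is nondecreasing and bounded. So if $s$ is small enough in terms of $K$ and $\delta$, this cost is at most $V_\infty(K,\Lambda)+\delta$ for all $\Lambda\ge s^{-2}$. \hfill$\Box$

\end{document}
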